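# On the Accuracy of Randomly Pivoted Cholesky without Oversampling for Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly pivoted Cholesky (RPCholesky) selects landmarks for kernel approximation, or nodes for active learning, by sampling each one in proportion to its current posterior variance. With exactly $k$ pivots, its expected trace error is only known to be within a factor $2^k$ of the best rank-$k$ error. We reduce this factor to $O(\log^2 k)$ for every kernel whose inverse is a Stieltjes matrix, a class that contains the regularized Laplacian kernels of all weighted graphs. The bound is independent of the number of nodes, the edge weights and the spectrum. A factor $\ln k$ is necessary, so the worst-case ratio is determined up to one logarithm. We also prove that label propagation from the sampled nodes amplifies arbitrary label errors by a factor $O(\log k)$ in mean square, which is tight.

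## 1. Introduction

The Nyström method approximates a kernel matrix from a few of its columns [1]. Its trace error is the total variance that remains in a Gaussian process once the corresponding points have been observed. When the kernel is the inverse of a graph Laplacian, choosing columns amounts to choosing which nodes to label for label propagation [2, 3]. The same error governs the compression of Markov chains [4, 5], and inverse Laplacians are singled out in a recent collection of open problems on column selection [6, Sec. 4.1.5].

RPCholesky [7], the kernel form of adaptive sampling [8], is one of the most effective ways to choose the columns. It reads only the diagonal and the selected columns, and it does not need to know the budget in advance. Its theory is strong when the number of pivots exceeds the rank used for comparison [7, 9]; see also [10] for convergence rates. Much less is known when the two are equal. The ratio of the expected error to the best rank-$k$ error was bounded by $(k+1)!$ in [8] and by $2^k$ in [7]. To our knowledge, no subexponential bound has been available even for Laplacian kernels, on which the method was tested in [4]. Volume sampling has ratio $k+1$, which no column selection can improve for general kernels [11]. Better ratios are known under assumptions on the spectrum [12].

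RPCholesky resembles $k$-means++, whose ratio with exactly $k$ centers is $O(\log k)$ [13]. This raises the question of whether a polylogarithmic guarantee holds on graphs. The clustering argument does not apply directly. The posterior variance of a node is its effective resistance to the whole sample, which can be $k$ times smaller than its resistance to the nearest sample. Moreover, the benchmark is an eigenspace, which supplies no clusters.

In this paper we answer the question affirmatively, with ratio $O(\log^2 k)$ for all inverses of Stieltjes matrices. The proof has two new ingredients. The first is a fractional count of wasted pivots that is defined without clusters. The second is a bound on the expected mass that interpolation assigns to a pivot, analogous to Stone's lemma for nearest neighbors [14]. We combine them through a potential modeled on Dasgupta's analysis of $k$-means++ [15]. We also use the fact that posterior covariances remain entrywise non-negative under exact or noisy observations, which is the technique behind the supermodularity results of [16, 17].

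## 2. Problem formulation

Let $V=\{1,\dots,n\}$. A *Stieltjes matrix* is a symmetric positive definite matrix with non-positive off-diagonal entries. Its principal submatrices are Stieltjes, and its inverse is entrywise non-negative [18]. We call $K=\Omega^{-1}$ a *graph kernel* if $\Omega$ is Stieltjes. The main examples are $(L+\gamma I)^{-1}$, where $\gamma>0$ and $L$ is the normalized or unnormalized Laplacian of a weighted graph.

For $S\subseteq V$, write $T=V\setminus S$ and $S+v=S\cup\{v\}$. The Nyström residual and its trace are
$$
\Sigma(S)=K-K_{VS}K_{SS}^{-1}K_{SV},\qquad f(S)=\operatorname{tr}\Sigma(S).
$$
The matrix $\Sigma(S)$ equals $\Omega_{TT}^{-1}$ on $T\times T$ and vanishes elsewhere, so its restriction to $T$ is again a graph kernel. For a label vector $y\in\mathbb R^n$, label propagation returns
$$
\hat y(S)=K_{VS}K_{SS}^{-1}y_S .
$$

RPCholesky starts from $S_0=\varnothing$ and sets $S_{j+1}=S_j+v$ with probability $\Sigma(S_j)_{vv}/f(S_j)$. Adding $v$ to $S$ lowers $f$ by $\|\Sigma(S)e_v\|^2/\Sigma(S)_{vv}$. The expected decrease in one step is therefore
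$$
\delta(S)=\frac{\operatorname{tr}\left(\Sigma(S)^2\right)}{f(S)}\le f(S). \tag{1}
$$

For a positive semidefinite matrix $A$, let $\tau_k(A)$ be the sum of all its eigenvalues except the $k$ largest. Then $\tau_k(K)$ is the least nuclear-norm error of any rank-$k$ approximation of $K$. Our goal is to bound $\mathbb E f(S_k)/\tau_k(K)$ in terms of $k$ alone. We write $H_k=\sum_{i=1}^k 1/i$.

A singular Laplacian $L$ of a connected graph, or a positive diagonal rescaling of one, is covered by letting $\gamma\to0$ in $(L+\gamma I)^{-1}$. The first pivot is then drawn in proportion to the squared entries of the null vector. For $S\ne\varnothing$ and $k\ge1$, the quantities $\Sigma(S)$, $\hat y(S)$ and $\tau_k$ all converge, so our final bounds pass to the limit.

## 3. Main Results

### 3.1. Properties of the residual

We first rescale the kernel. The vector $\psi=K\mathbf 1$ is entrywise positive. Put
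$$
\Psi=\operatorname{diag}(\psi),\qquad \Lambda=\Psi\Omega\Psi,\qquad \Gamma=\Lambda^{-1},\qquad m_v=\psi_v^2 .
$$
Then $\Lambda$ is Stieltjes and $\Lambda\mathbf 1=\psi>0$. The rescaled residual $\Gamma^S=\Psi^{-1}\Sigma(S)\Psi^{-1}$ equals $\Lambda_{TT}^{-1}$ on $T\times T$. Node $v$ is the next pivot with probability $m_v\Gamma^S_{vv}/f(S)$.

Let $P^S$ be $(\Gamma_{SS})^{-1}$ padded with zeros. For $u\in S$, let $h^S_u=\Gamma P^Se_u$ be the vector of interpolation weights of $u$. For $v\notin S$, let
$$
c_v=e_v-\sum_{u\in S}h_u^S(v)e_u ,
$$
so that $\Gamma c_v=\Gamma^Se_v$. Block inversion gives the updates
$$
\Gamma^{S+v}=\Gamma^S-\frac{\Gamma^Se_ve_v^\top\Gamma^S}{\Gamma^S_{vv}},\qquad
P^{S+v}=P^S+\frac{c_vc_v^\top}{\Gamma^S_{vv}}, \tag{2}
$$
$$
h_v^{S+v}=\frac{\Gamma^Se_v}{\Gamma^S_{vv}},\qquad
h_u^{S+v}=h_u^S-h_u^S(v)\,h_v^{S+v}. \tag{3}
$$
Finally, define
$$
r(u,v)=(e_u-e_v)^\top\Gamma(e_u-e_v),\qquad \eta^S=\Gamma^Sm .
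$$
These are an effective resistance and a vector of mean hitting times. The next lemma collects standard facts about such quantities. We include algebraic proofs, using inverse-positivity and rank-one updates as in [16, 17].

**Lemma 1.** *The following hold for every $S\subseteq V$.*

*(a) The weights satisfy $h_u^S\ge0$ and $\sum_{u\in S}h_u^S\le\mathbf 1$. Each $h_u^S$ is entrywise non-increasing as $S$ grows.*

*(b) We have $0\le\Gamma^S_{uv}\le\Gamma^S_{vv}$, and $\Gamma^S$ is entrywise non-increasing as $S$ grows.*

*(c) For $u\in S$ and $v\in V$, we have $h_u^S(v)\,r(u,v)\le\Gamma^S_{vv}\le r(u,v)$.*

*(d) For $u\in V$, we have $\eta^S(u)^2\le2\sum_v\Gamma^S_{uv}\,m_v\,\eta^S(v)$.*

*Proof.* On $S$, the vector $h_u^S$ agrees with $e_u$. On $T$, the weights form the matrix $J=-\Lambda_{TT}^{-1}\Lambda_{TS}\ge0$, and
$$
\mathbf 1-J\mathbf 1=\Lambda_{TT}^{-1}(\Lambda\mathbf 1)_T\ge0 .
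$$
Also $\Gamma^S\ge0$ by inverse-positivity. Both monotonicity claims now follow from (2) and (3). The bound $\Gamma^S_{uv}\le\Gamma^S_{vv}$ is trivial for $v\in S$, and otherwise follows from $h_v^{S+v}\le\mathbf 1$. This proves (a) and (b).

The upper bound in (c) holds because
$$
\Gamma^S_{vv}\le\Gamma^{\{u\}}_{vv}=\min_t\,(e_v-te_u)^\top\Gamma(e_v-te_u)\le r(u,v).
$$
The lower bound is trivial for $v\in S$. For any non-empty set $S$, the Schur complement formula gives $(\Gamma_{SS})^{-1}=\Lambda_{SS}+\Lambda_{ST}J$. This matrix has non-positive off-diagonal entries, and it has non-negative row sums because $J\mathbf 1\le\mathbf 1$. It is thus a weighted Laplacian plus a non-negative diagonal matrix.

Now let $v\notin S$ and apply this observation to $W=S+v$. We obtain $(\Gamma_{WW})^{-1}\succeq\kappa(e_u-e_v)(e_u-e_v)^\top$, where
$$
\kappa=-P^{W}_{uv}=h_u^S(v)/\Gamma^S_{vv}
$$
by (2). Hence $\kappa\,r(u,v)\le1$, which is the lower bound.

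Part (d) is trivial for $u\in S$. For $u\in T$ and any vector $g$ on $T$,
$$
(\Lambda_{TT}\,g)(u)=(\Lambda_{TT}\mathbf 1)(u)\,g(u)+\sum_{v\in T\setminus\{u\}}|\Lambda_{uv}|\,\big(g(u)-g(v)\big),
$$
where $\Lambda_{TT}\mathbf 1\ge0$. Let $\eta$ be the restriction of $\eta^S$ to $T$, so that $\Lambda_{TT}\eta=m_T$. Since $\eta(u)^2-\eta(v)^2\le2\eta(u)(\eta(u)-\eta(v))$, we get $\Lambda_{TT}\,\eta^2\le2m_T\,\eta$, with products taken entrywise. Multiplying by $\Lambda_{TT}^{-1}\ge0$ proves (d). ∎

Next we relate the expected decrease (1) to the best rank-$k$ approximation $K_k$ of $K$. Fix $k<n$, and put $N=\Psi^{-1}(K-K_k)\Psi^{-1}\succeq0$ and $\nu_v=N_{vv}$. Then $\sum_vm_v\nu_v=\tau_k(K)$. Define
$$
w(S)=2\sum_{u\in S}\nu_uP^S_{uu},\qquad
d(S)=2\sum_{v\notin S}m_v\Big(\nu_v+\sum_{u\in S}\nu_u\,h_u^S(v)^2\Big). \tag{4}
$$
By (2), $w$ is non-decreasing in $S$, and for a random next pivot $v$,
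$$
\mathbb E\,[w(S+v)-w(S)]=d(S)/f(S). \tag{5}
$$
In the analogy with $k$-means++, $w$ counts wasted centers and $d$ is the cost of the covered clusters. The next lemma shows that $k-|S|+w(S)$ acts as the number of uncovered clusters.

**Lemma 2.** *If $|S|\le k<n$, then*
$$
\sqrt{f(S)}\le\sqrt{\big(k-|S|+w(S)\big)\,\delta(S)}+\sqrt{d(S)} .
$$

*Proof.* We drop the argument $S$. Fix $t>0$. Let $D$ be diagonal, with $D_{vv}=0$ on $S$ and $D_{vv}=1/(tm_v)$ on $T$, and put $Q=(\Gamma+D)^{-1}$.

For a positive definite diagonal matrix $E$,
$$
(\Gamma+E)^{-1}=E^{-1}-E^{-1}(\Lambda+E^{-1})^{-1}E^{-1}.
$$
The off-diagonal entries of this matrix are non-positive because $\Lambda+E^{-1}$ is Stieltjes. Letting $E\to D$ shows the same for $Q$. Hence $g^\top(2\operatorname{diag}Q-Q)g\ge|g|^\top Q|g|\ge0$ for every vector $g$. That is,
$$
Q\preceq2\operatorname{diag}Q . \tag{6}
$$

Let $C$ have columns $c_v$ for $v\in T$, so that $C^\top\Gamma C=\Gamma^S_{TT}$. By block inversion,
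$$
Q=P^S+C\,(\Gamma^S_{TT}+D_{TT})^{-1}C^\top\preceq P^S+t\sum_{v\in T}m_vc_vc_v^\top . \tag{7}
$$
Combining (4), (6) and (7) gives
$$
\operatorname{tr}(NQ)\le2\sum_{u\in V}\nu_uQ_{uu}\le w+td .
$$
The matrix $\Gamma-N$ is positive semidefinite of rank $k$ and satisfies $\Gamma-N\preceq Q^{-1}$. Therefore $\operatorname{tr}((\Gamma-N)Q)\le k$.

Let $\mu_i$ denote the eigenvalues of $\Sigma(S)$. The equality in (7) gives $\operatorname{tr}(\Gamma Q)=|S|+\sum_i t\mu_i/(1+t\mu_i)$. It follows that
$$
\sum_i\frac{t\mu_i}{1+t\mu_i}\le k-|S|+w+td .
$$
By the Cauchy–Schwarz inequality and (1),
$$
f^2\le\sum_i\frac{t\mu_i}{1+t\mu_i}\cdot\sum_i\Big(\mu_i^2+\frac{\mu_i}{t}\Big)\le\big(k-|S|+w+td\big)\Big(\delta+\frac1t\Big)f .
$$
Dividing by $f$ and taking the infimum over $t>0$ completes the proof. ∎

### 3.2. Approximation ratio and stability

To control $d(S)$, we define the *load* of a node by
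$$
a_u(S)=\sum_{v\in V}m_v\,h_u^S(v)\quad\text{if }u\in S,\qquad a_u(S)=0\quad\text{otherwise}.
$$
A node that is sampled early can receive a load much larger than its own mass $m_u$. We show that it is unlikely both to be sampled and to keep such a load. The hypothesis of the lemma will be supplied by induction on the budget.

**Lemma 3.** *Let $1\le j\le n$ and $\rho\ge1$. Suppose that RPCholesky satisfies $\mathbb Ef(S_\ell)\le\rho\,\tau_\ell$ on every graph kernel, for every $\ell<j$ not exceeding the dimension of that kernel. Then, for every node $u$,*
$$
\mathbb E\,a_u(S_j)\le\big(4+2\ln(j^2\rho)\big)\,m_u .
$$

*Proof.* For $0\le i\le j$, write
$$
f_i=f(S_i),\qquad z_i=\Gamma^{S_i}_{uu},\qquad \eta_i=\eta^{S_i}(u).
$$
By Lemma 1(b), $\eta_i$ is non-increasing and $\eta_i\le f_i$. If $u\in S_i$, then $z_i=\eta_i=0$. Otherwise (3) gives
$$
\eta_i=z_i\,a_u(S_i+u). \tag{8}
$$

For $i<j$, put $\lambda_i=\tau_{j-1-i}(\Sigma(S_i))$, and put $\lambda_j=\lambda_{j-1}$. Since $\Sigma(S_i)$ has rank $n-i>j-1-i$, we have $0<\lambda_i\le f_i$ for $i<j$. Each step subtracts a rank-one matrix from the residual, so $\lambda_i$ is non-decreasing by eigenvalue interlacing. Consequently,
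$$
q_i=\eta_i/\lambda_i
$$
is non-increasing along every run.

Splitting according to the step at which $u$ is sampled, we have
$$
\mathbb E\,a_u(S_j)=m_u\sum_{i=0}^{j-1}\mathbb E\,b_i,\qquad
b_i=\frac{z_i}{f_i}\,\mathbb E\big[a_u(S_j)\mid S_i,\ S_{i+1}=S_i+u\big],
$$
where $b_i=0$ if $u\in S_i$. Lemma 1(a) and (8) imply
$$
b_i\le\eta_i/f_i\le q_i . \tag{9}
$$
Let $B=j\rho$. We distinguish three types of steps.

*Steps with $q_i>B$.* Here $u\notin S_i$. Set $\theta_i=Bz_i\lambda_i/f_i$, and call $v$ *near* if $r(u,v)\le\theta_i$. Let $p_i$ be the probability, given $S_i$, that the next pivot is near.

Suppose that $S_{i+1}=S_i+u$. For near nodes, Lemma 1(a,b) gives
$$
h_u^{S_j}(v)\le\Gamma^{S_i}_{uv}/z_i\le\Gamma^{S_i}_{vv}/z_i .
$$
For all other nodes, Lemma 1(c) gives $h_u^{S_j}(v)\le\Gamma^{S_j}_{vv}/\theta_i$. Hence
$$
a_u(S_j)\le\frac{f_i\,p_i}{z_i}+\frac{f(S_j)}{\theta_i}.
$$
The remaining $j-1-i$ steps run RPCholesky on the graph kernel given by $\Sigma(S_i+u)$. Since $\Sigma(S_i+u)\preceq\Sigma(S_i)$, the hypothesis bounds the conditional mean of $f(S_j)$ by $\rho\lambda_i$. Thus
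$$
b_i\le p_i+\rho/B=p_i+1/j . \tag{10}
$$

A near pivot ends the steps of this type. If that pivot is $u$, then $q_{i+1}=0$. Otherwise $z_{i+1}\le\theta_i$ by Lemma 1(c), and (8) with Lemma 1(a) gives
$$
\eta_{i+1}\le\theta_i\,a_u(S_i+u)=B\lambda_i\,\eta_i/f_i\le B\lambda_{i+1}.
$$
In both cases $q_{i+1}\le B$. The events "$q_i>B$ and the next pivot is near" are therefore disjoint for different $i$, so
$$
\sum_{i<j}\mathbb E\big[p_i\,\mathbb 1\{q_i>B\}\big]\le1 . \tag{11}
$$

*Steps with $1/j\le q_i\le B$.* Define $\phi(q)=jq$ on $[0,1/j]$, $\phi(q)=1+\ln(jq)$ on $[1/j,B]$, and $\phi(q)=\phi(B)$ for $q>B$. This function is concave and non-decreasing. At a step of the present type,
$$
\phi(q_i)-\phi(q_{i+1})\ge1-\frac{q_{i+1}}{q_i}\ge1-\frac{\eta_{i+1}}{\eta_i}.
$$
By (2) and Lemma 1(d),
$$
\mathbb E[\eta_i-\eta_{i+1}\mid S_i]=\frac1{f_i}\sum_v\Gamma^{S_i}_{uv}\,m_v\,\eta^{S_i}(v)\ge\frac{\eta_i^2}{2f_i}.
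$$
Together with (9), this gives $b_i\le2\,\mathbb E[\phi(q_i)-\phi(q_{i+1})\mid S_i]$. Since $\phi(q_i)$ never increases, these steps contribute at most $2\phi(B)=2+2\ln(j^2\rho)$ to $\sum_i\mathbb Eb_i$.

*Steps with $q_i<1/j$.* Here $b_i<1/j$ by (9).

The terms $1/j$ from the first and third types sum to at most $1$. Adding (11) and the contribution of the second type proves the lemma. ∎

We can now prove the main result.

**Theorem 4.** *Let $K$ be a graph kernel and $1\le k\le n$. Put $\rho_k=1300\ln^2(ek)$ and $\alpha_k=19+8\ln k$. Then RPCholesky satisfies*
$$
\mathbb E\,f(S_k)\le\rho_k\,\tau_k(K), \tag{12}
$$
*and, for every fixed $y\in\mathbb R^n$,*
$$
\mathbb E\,\|\hat y(S_k)\|^2\le\alpha_k\,\|y\|^2 . \tag{13}
$$

*Proof.* We use induction on $k$, simultaneously for all graph kernels. Since $f(\varnothing)=\tau_0(K)$ and $\rho_k$ is increasing, the induction hypothesis lets us apply Lemma 3 with $\rho=\rho_k$ for every $1\le j\le k$. Using $\ln\ln(ek)\le\ln k$, we have $4+2\ln(k^2\rho_k)\le\alpha_k$. Hence
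$$
\mathbb E\,a_u(S_j)\le\alpha_k m_u\qquad(0\le j\le k). \tag{14}
$$

We have $\hat y(S)_v=\psi_v\sum_{u\in S}h_u^S(v)\,y_u/\psi_u$. Lemma 1(a) and the Cauchy–Schwarz inequality give
$$
\|\hat y(S)\|^2\le\sum_u a_u(S)\,y_u^2/m_u .
$$
Thus (14) implies (13).

It remains to prove (12), which is trivial for $k=n$. Assume $k<n$, and write $f_j,\delta_j,w_j,d_j$ for the values at $S_j$. The interpolation weights lie in $[0,1]$, so $d_j\le2\tau_k(K)+2\sum_u\nu_ua_u(S_j)$. By (14),
$$
\mathbb E\,d_j\le\bar d:=2(1+\alpha_k)\,\tau_k(K)\qquad(0\le j\le k). \tag{15}
$$

Define
$$
U_j=k+1-j+w_j,\qquad \pi_j=w_j/U_j,\qquad \Phi_j=\pi_jf_j .
$$
Then $0\le\pi_j<1$ and $\Phi_0=0$.

Fix $j<k$, and let $\mathbb E_j$ denote expectation given the first $j$ pivots. The map $w\mapsto w/(k-j+w)$ is increasing on $[0,\infty)$, with slope at most $1/(k-j)$. Therefore
$$
\frac{w_j}{U_j-1}\le\pi_{j+1}\le\frac{w_j}{U_j-1}+\frac{w_{j+1}-w_j}{k-j}. \tag{16}
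$$
Using the upper bound, $f_{j+1}\le f_j$ and (5), we obtain
$$
\mathbb E_j\Phi_{j+1}\le\frac{(f_j-\delta_j)\,w_j}{U_j-1}+\frac{d_j}{k-j}
=\Phi_j+\frac{\pi_j\,(f_j-U_j\delta_j)}{U_j-1}+\frac{d_j}{k-j}.
$$

We have $f_j-U_j\delta_j\le2\sqrt{f_jd_j}$. This is immediate if $f_j\le d_j$. Otherwise it follows by squaring the inequality $\sqrt{U_j\delta_j}\ge\sqrt{f_j}-\sqrt{d_j}$, which holds by Lemma 2. Moreover, $2\pi_j\sqrt{f_jd_j}\le\pi_j\Phi_j+d_j$ and $U_j-1\ge k-j$. Hence
$$
\mathbb E_j\Phi_{j+1}\le(1+\epsilon_j)\,\Phi_j+\frac{2d_j}{k-j},\qquad \epsilon_j=\frac{\pi_j}{U_j-1}. \tag{17}
$$

The lower bound in (16) gives
$$
\epsilon_j=\frac{w_j}{U_j-1}-\frac{w_j}{U_j}\le\pi_{j+1}-\pi_j .
$$
Thus $\sum_{j<k}\epsilon_j\le1$ along every run, and $Z_j=\prod_{i<j}(1+\epsilon_i)$ lies in $[1,e]$. The value $Z_{j+1}$ is determined by the first $j$ pivots. We may therefore divide (17) by $Z_{j+1}$, take expectations and sum over $j$. With (15), this yields
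$$
\mathbb E\,\Phi_k\le e\,\mathbb E\,[\Phi_k/Z_k]\le2eH_k\,\bar d .
$$

Finally, Lemma 2 and (1) give $\sqrt{f_k}\le\sqrt{w_kf_k}+\sqrt{d_k}$. If $w_k\le1/4$, then $f_k\le4d_k$. Otherwise $\pi_k>1/5$, and $f_k\le5\Phi_k$. Since $H_k\le\ln(ek)$ and $1+\alpha_k\le20\ln(ek)$,
$$
\mathbb E\,f_k\le(4+10eH_k)\,\bar d\le32\ln(ek)\cdot40\ln(ek)\cdot\tau_k(K)\le\rho_k\,\tau_k(K).
$$
This completes the induction. ∎

### 3.3. Application to active learning

Algorithm 1 combines RPCholesky with label propagation. It reads the diagonal and $k$ columns of $K$ and takes $O(nk^2)$ further operations [7]. The samples are nested, so the guarantees hold for every prefix of a single run.

> **Algorithm 1: Active label propagation with RPCholesky**
>
> **Input:** graph kernel $K$, budget $k$, query access to labels $y$
>
> 1. Set $S=\varnothing$.
> 2. Repeat $k$ times: draw $v$ with probability $\Sigma(S)_{vv}/f(S)$, query $y_v$, and add $v$ to $S$.
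> 3. Return $\hat y=K_{VS}K_{SS}^{-1}y_S$.

The two parts of Theorem 4 give an error bound that needs no probabilistic model for the labels.

**Corollary 5.** *For every $y\in\mathbb R^n$ and $1\le\ell\le k<n$, Algorithm 1 satisfies*
$$
\mathbb E\,\|y-\hat y\|^2\le4(1+\alpha_k)\,\min_{x\in\mathbb R^n}\left\{\|y-x\|^2+\frac{\rho_\ell\,\tau_\ell(K)}{k-\ell+1}\;x^\top\Omega x\right\}.
$$

*Proof.* Let $\Pi_jx=x-\hat x(S_j)$ and $\beta=2(1+\alpha_k)$. If the next pivot is $v$, then
$$
\Pi_{j+1}x=\Pi_jx-(\Pi_jx)_v\,\frac{\Sigma(S_j)e_v}{\Sigma(S_j)_{vv}} .
$$
So, given $S_j$, the vector $\Pi_kx$ is the error of Algorithm 1 with kernel $\Sigma(S_j)$, budget $k-j$ and labels $\Pi_jx$. By (13),
$$
\mathbb E\|\Pi_kx\|^2\le\beta\,\mathbb E\|\Pi_jx\|^2\qquad(0\le j\le k). \tag{18}
$$

The quantity $x_S^\top K_{SS}^{-1}x_S$ lies between $0$ and $x^\top\Omega x$. By (2), adding $v$ to $S_j$ raises it by $(\Pi_jx)_v^2/\Sigma(S_j)_{vv}$. The conditional mean of this increase is $\|\Pi_jx\|^2/f(S_j)$. Since $f(S_j)\le f(S_\ell)$ for $j\ge\ell$, conditioning on $S_\ell$ and summing gives
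$$
\sum_{j=\ell}^{k}\mathbb E\|\Pi_jx\|^2\le\mathbb Ef(S_\ell)\;x^\top\Omega x\le\rho_\ell\,\tau_\ell(K)\;x^\top\Omega x .
$$
Now average (18) over $j=\ell,\dots,k$, apply (18) with $j=0$ to $y-x$, and use $\|\Pi_ky\|^2\le2\|\Pi_k(y-x)\|^2+2\|\Pi_kx\|^2$. ∎

## 4. Examples

### 4.1. Lower bounds

Two examples that can be computed exactly show that both bounds in Theorem 4 must grow with $k$.

**Trace error.** This example is the analogue of the lower bound for $k$-means++ [13]. Let $n=k+1$ and $K=\operatorname{diag}(1,\dots,1,\varepsilon)$ with $\varepsilon<1$, so that $\tau_k(K)=\varepsilon$. The last node is the one left unsampled with probability
$$
\prod_{i=1}^k\frac{i}{i+\varepsilon}=1-\varepsilon H_k+O(\varepsilon^2).
$$
The error is then $\varepsilon$, and otherwise it is $1$. Hence $\mathbb Ef(S_k)/\tau_k(K)\to1+H_k$ as $\varepsilon\to0$. By continuity, the same ratio is approached on connected graphs with sufficiently weak edges.

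**Stability.** Take the Laplacian of a star with center $u$ and $n-1$ leaves, and let $y=e_u$. The first pivot is uniform. After $i\ge1$ leaves have been sampled, the center has variance $1/i$ and each remaining leaf has variance $1+1/i$. For fixed $k$ and $n\to\infty$, the center is therefore sampled with probability $(1+o(1))H_k/n$. In that event, $\hat y$ equals $1$ at the center and at all $n-k$ unsampled leaves. Thus $\mathbb E\|\hat y\|^2\to H_k$, and (13) is tight up to a constant factor.

### 4.2. Comparison with other methods

Two other standard selection rules have no polylogarithmic ratio on graph kernels.

**Volume sampling [11]** draws a set of size $k$ with probability proportional to $\det K_{SS}$. On the diagonal example above, its expected error is $(k+1)\varepsilon/(1+k\varepsilon)$. Its ratio $k+1$ is therefore tight on graph kernels.

**Greedy selection [4, 16, 17, 19]** adds the node that lowers $f$ the most. Let $L$ be the Laplacian of a star with $k\ge2$ leaves. Let $M$ be diagonal, with entry $\varepsilon$ at the center and $1$ at the leaves, and use the precision matrix $M^{-1/2}LM^{-1/2}$. Sampling the center leaves error $k$, while sampling a leaf leaves error $2(k-1)+\varepsilon$. Greedy selection therefore starts at the center and ends with error $1$. Sampling the $k$ leaves gives error $\varepsilon/k$, so the ratio of greedy selection is at least $k/\varepsilon$.

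**Table 1.** Worst-case ratio to $\tau_k(K)$ on graph kernels, with exactly $k$ columns.

| Method | Lower bound | Upper bound |
|---|---|---|
| Greedy selection ($k\ge2$) | unbounded | none |
| Volume sampling | $k+1$ | $k+1$ [11] |
| RPCholesky | $1+H_k$ | $O(\log^2k)$, previously $2^k$ [7] |

## 5. Conclusion

On kernels with a Stieltjes inverse, RPCholesky with exactly $k$ pivots is within a factor $O(\log^2k)$ of the best rank-$k$ approximation in expectation. Interpolation from its pivots amplifies label errors by $\Theta(\log k)$ in the worst case, which gives a guarantee for active label propagation with arbitrary labels. The constants have not been optimized. The gap between $\log k$ and $\log^2k$ for the trace error remains open, as does the extension to diagonally dominant precision matrices with entries of both signs.
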